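# A Short Proof of Boosting for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Brukhim, Hazan and Singh showed that a weak supervised learner can be boosted into a near-optimal policy for a Markov decision process, with sample complexity that has no explicit dependence on the number of states. Their proof nests two Frank–Wolfe analyses, the inner one applied to a Moreau-smoothed extension of the objective.

We give a short, self-contained proof. Once rewards are written as nonnegative costs, the inner loop only needs to multiply each cost by a weight in $[0,1]$, and its analysis becomes one scalar Taylor inequality summed over the rounds. The assumptions, the form of the output policy and the guarantee are unchanged. The sample and oracle complexities improve by a factor equal to the number of actions.

## 1 Introduction

Policy search in a large Markov decision process (MDP) can be reduced to a sequence of supervised learning problems [3]. Brukhim, Hazan and Singh [1] proved that these problems need not be solved accurately. It suffices to have a learner that recovers an $\alpha$-fraction of the advantage of the best base policy over random guessing. Their main theorem covers any finite action set and two ways of accessing the MDP. This paper gives a simpler proof of that theorem.

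### 1.1 Challenges and techniques

To cancel the factor $\alpha$, a booster stretches each weak policy away from the uniform policy by $1/\alpha$. The stretched policies leave the simplex, and projecting their average back can increase a linear loss. This is the main difficulty.

The proof in [1] resolves it by invoking a boosting theorem for convex optimization [2]. That theorem penalizes the distance to the simplex, smooths the result by a Moreau envelope, and analyzes Frank–Wolfe on the envelope. Every training label is obtained by solving a proximal problem.

We replace this construction with two observations about **nonnegative costs**.

(a) Multiplying costs by weights in $[0,1]$ can only reduce the cost of the comparator policy.

(b) If the coordinates of $x$ sum to one, its projection onto the simplex is coordinatewise at most $\max\{x,0\}$.

The function $\psi(z)=\ln(1+e^z)$ links them. Its derivative lies in $[0,1]$, so by (a) the weak learner controls the growth of a potential built from $\psi$. It dominates $\max\{z,0\}$, so by (b) this potential bounds the cost of the projected policy.

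### 1.2 Our contributions

Our main contribution is this inner loop and its analysis (Lemma 2). It needs no distance penalty, Moreau envelope, proximal step or Frank–Wolfe recursion.

For the outer loop, [1] combines the policy gradient theorem, a smoothness lemma, two gradient domination lemmas derived from [4], and a non-convex Frank–Wolfe theorem. We use one inequality for both access models (Lemma 3), obtained by rearranging the argument of Kakade and Langford [3]. The only outside result used in the proof is Hoeffding's inequality.

With $K$ actions and $H=1/(1-\gamma)$, the numbers of episodes compare as follows, omitting logarithms and the complexity of the weak learner.

| | Brukhim–Hazan–Singh [1] | Theorem 1 |
|---|---|---|
| Episodic model | $C_\infty^6K^4H^{11}/\alpha^4\varepsilon^5$ | $C_\infty^6K^3H^{11}/\alpha^4\varepsilon^5$ |
| $\nu$-reset model | $D_\infty^6K^4H^{18}/\alpha^4\varepsilon^6$ | $D_\infty^6K^3H^{18}/\alpha^4\varepsilon^6$ |

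The simplification changes the labels given to the weak learner. Appendix A, which the main proof does not use, also derives the guarantee for the original proximal labels.

### 1.3 Related work

To our knowledge, [1] together with [2] is the only earlier proof for general action sets. For two actions, Ghai and Singh [7] obtain a better dependence on $\alpha$ and $\varepsilon$ by reusing samples, and in [8] they reduce the number of reward-annotated episodes. We do not recover those rates. Their boosters follow Kalai and Kanade [9]: they branch between two kinds of update and then select an iterate. Our inner loop does neither.

Its ingredients have clear precedents. Bounded weights appear in MadaBoost [13] and in Servedio's SmoothBoost [12], whose weights, with their per-round offset, closely resemble ours when $K=2$. The logistic potential is that of LogitBoost [14]. Foster and Krishnamurthy [15] bound the cost of a randomized policy by a cost-weighted hinge function, which is the counterpart of (b) with normalization in place of projection. Projecting a stretched average is the aggregation rule of [10, 2, 11]. The analyses in [10, 11] concern classification and go through online convex optimization.

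The outer loop is conservative policy iteration [3], analyzed under policy completeness in [5]. The step sizes that give its $1/T$ episodic rate are from [1]; see also [6].

## 2 Preliminaries

**Notation.** The action set $A$ has $K$ elements, $\Delta_A$ is the simplex over $A$, and $\Gamma$ is the Euclidean projection onto $\Delta_A$. Policies are functions on $S\times A$, and $u\equiv 1/K$ is the uniform policy. Products, inequalities and scalar functions act pointwise, and $\Gamma$ acts state by state. We write $\langle f,g\rangle(s)=\sum_a f(s,a)g(s,a)$.

**Markov decision process.** Rewards lie in $[0,1]$, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The value functions $Q^\pi$ and $V^\pi(\cdot)=\langle Q^\pi,\pi\rangle$ take values in $[0,H]$. Put $V^\pi_\rho=\mathbb E_{s\sim\rho}V^\pi(s)$. For the initial distribution $d_0$ and an optimal policy $\pi^*$, abbreviate $V^\pi=V^\pi_{d_0}$ and $V^*=V^{\pi^*}$.

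A *stopped run* of $\pi$ from $\rho$ halts with probability $1-\gamma$ before each action. It takes $\gamma H\le H$ actions on average. The law of its last state is the discounted visitation distribution $d^\pi_\rho$. Let $d^*=d^{\pi^*}_{d_0}$.

We use the performance difference identity [3]:

$$V^\sigma_\rho-V^\pi_\rho=H\,\mathbb E_{d^\sigma_\rho}\langle Q^\pi,\sigma-\pi\rangle. \tag{1}$$

To verify it, let $\mathsf P^\sigma$ be the transition operator of $\sigma$. The function $W=V^\sigma(\cdot)-V^\pi(\cdot)$ satisfies $W=\langle Q^\pi,\sigma-\pi\rangle+\gamma\mathsf P^\sigma W$, and iterating this equation gives (1).

**Modes of accessing the MDP.** In the *episodic model*, episodes start from $d_0$, and we set $\mu=d_0$. In the *$\nu$-reset model*, they may also start from a given distribution $\nu$, and we set $\mu=\nu$.

### 2.1 Weak learning

Fix a base policy class $\Pi$ and $\alpha\in(0,1]$. A *weak learner* receives $m(\varepsilon_0,\delta_0)$ independent samples of a pair $(s,\ell)$, where $\ell\in\mathbb R^A$ is a linear loss. It returns $h\in\Pi$ such that, with probability at least $1-\delta_0$,

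$$\mathbb E[\ell\cdot h(s)]\le\alpha\,\mathbb E[\ell\cdot\sigma(s)]+(1-\alpha)\,\mathbb E[\ell\cdot u(s)]+\varepsilon_0\qquad\text{for all }\sigma\in\Pi. \tag{2}$$

We normalize losses by $\|\ell\|_2\le1$. As in [1], the guarantee is required only for *natural* distributions. These are the ones whose state marginal is $d^\pi_\mu$ for a policy tree $\pi$, defined next.

## 3 Algorithm & Main Results

### 3.1 Policy aggregation

A *policy tree* is a mixture of at most $T$ policies $\Gamma[f]$, where each $f$ is a linear combination of at most $N$ members of $\Pi$. Denote this class by $\mathbb T$. The policy completeness error and the distribution mismatch coefficients are

$$\mathcal E_\mu=\sup_{\pi\in\mathbb T}\inf_{\sigma\in\Pi}\mathbb E_{d^\pi_\mu}\Big[\max_aQ^\pi(\cdot,a)-\langle Q^\pi,\sigma\rangle\Big],\qquad C_\infty=\sup_{\pi\in\mathbb T}\Big\|\frac{d^*}{d^\pi_{d_0}}\Big\|_\infty,\qquad D_\infty=\Big\|\frac{d^*}{\nu}\Big\|_\infty .$$

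Set $\kappa=C_\infty$ in the episodic model and $\kappa=HD_\infty$ in the reset model. Then $\kappa\ge1$, and

$$d^*\le\kappa\, d^\pi_\mu. \tag{3}$$

In the episodic model this holds for every tree, by definition. In the reset model it holds for every policy, since $d^\pi_\nu\ge\nu/H$.

### 3.2 Main results

**Algorithm 1 (RL Boosting, after [1]).**

1. Choose any $\pi_0\in\Pi$.
2. For $t=1,\dots,T$, obtain $\pi'_t$ by running Algorithm 2 on $\pi_{t-1}$, and set $\pi_t=(1-\eta_t)\pi_{t-1}+\eta_t\pi'_t$.
3. The *candidates* are $\pi_1,\dots,\pi_T$ in the episodic model and $\pi_0,\dots,\pi_{T-1}$ in the reset model. Estimate the value of each from $P$ episodes, and return the candidate $\bar\pi$ with the largest estimate.

**Algorithm 2 (Internal Boost by reweighting).** The input is a policy $\pi$.

1. Set $F_0=0$ and $\lambda=\alpha\sqrt{K/N}$.
2. For $n=1,\dots,N$:
   - Set $w_n=1/(1+e^{-F_{n-1}})$.
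   - Draw $M$ fresh triples $(s,a,R)$ for $\pi$ as in Section 3.3. Give the weak learner the pairs $\big(s,\ (1-R)\,w_n(s,a)\,e_a\big)$, where $e_a$ is the $a$-th basis vector, and receive $h_n$.
   - Set $v_n=u+(h_n-u)/\alpha$ and $F_n=F_{n-1}+\lambda v_n$.
3. Return $\pi'=\Gamma[F_N/(\lambda N)]$.

Adding a multiple of $u$ does not change a projection, so $\pi'=\Gamma[\sum_nh_n/(\alpha N)]$. Hence $\pi_0,\dots,\pi_{T-1}$ are trees. So is $\pi_T$ in the episodic model, where $\eta_1=1$ below.

**Theorem 1.** *Let $0<\varepsilon\le H$ and $0<\delta<1$. Choose*

- *in the episodic model, $T=\lceil16C_\infty^2H^3/\varepsilon\rceil$ and $\eta_t=\min\{1,2C_\infty/t\}$;*
- *in the $\nu$-reset model, $T=\lceil8D_\infty^2H^6/\varepsilon^2\rceil$ and $\eta_t=1/(H\sqrt T)$.*

*In both models, let*

$$N\ge K\Big(\frac{16\kappa H^2}{\alpha\varepsilon}\Big)^2,\qquad \varepsilon_0=\frac{\alpha\varepsilon}{8K\kappa H^2},\qquad M=m\Big(\varepsilon_0,\frac{\delta}{2NT}\Big),\qquad P=\Big\lceil\frac{200H^2}{\varepsilon^2}\ln\frac{4T}\delta\Big\rceil .$$

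*Algorithm 1 uses $T(MN+P)$ episodes, which all have length $\tilde O(H)$ with probability at least $1-\delta$. With probability at least $1-\delta$, its output satisfies*

$$V^*-V^{\bar\pi}\le\frac{C_\infty\mathcal E_{d_0}}{1-\gamma}+\varepsilon\quad\text{(episodic)},\qquad V^*-V^{\bar\pi}\le\frac{D_\infty\mathcal E_\nu}{(1-\gamma)^2}+\varepsilon\quad\text{(reset)}.$$

*If $m(\varepsilon,\delta)=\varepsilon^{-2}\log|\mathcal W|\log(1/\delta)$ for a complexity measure $|\mathcal W|$, and $N$ is as small as allowed, the respective numbers of episodes are*

$$\tilde O\Big(\frac{C_\infty^6K^3\log|\mathcal W|}{(1-\gamma)^{11}\alpha^4\varepsilon^5}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{D_\infty^6K^3\log|\mathcal W|}{(1-\gamma)^{18}\alpha^4\varepsilon^6}\Big).$$

The values of $T$ and $\varepsilon_0$ are those of the formal statement in [1]. The value of $N$ there is $K$ times our threshold, so it is also allowed. We reserve half of $\delta$ for step 3 in both models. Our reset step size differs from the printed one, which vanishes at $\gamma=0$ and would then leave $\pi_0$ unchanged. For $\varepsilon>H$ every policy meets the guarantee.

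### 3.3 Trajectory sampler

Let $s$ be the last state of a stopped run of $\pi$ from $\mu$. Take a uniformly random action $a$ at $s$ and then follow $\pi$. From $a$ onward, halt with probability $1-\gamma$ *after* each action, and let $R\in[0,1]$ be the last reward received. The reward $j$ steps after $(s,a)$ is the last one with probability $(1-\gamma)\gamma^j$, so

$$s\sim d^\pi_\mu,\qquad\mathbb E[R\mid s,a]=Q^\pi(s,a)/H. \tag{4}$$

Likewise, following $\pi$ from $d_0$ with this halting rule gives an unbiased estimate $HR\in[0,H]$ of $V^\pi$. Step 3 of Algorithm 1 averages $P$ such estimates.

## 4 Analysis

The proof has one lemma for each loop. Both are proved in Section 5.

**Lemma 2 (inner loop).** *If all $N$ calls in Algorithm 2 satisfy (2), then for every $\sigma\in\Pi$,*

$$\mathbb E_{d^\pi_\mu}\langle Q^\pi,\sigma-\pi'\rangle\le\xi:=\frac H\alpha\Big(K\varepsilon_0+\sqrt{K/N}\Big).$$

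**Lemma 3 (outer loop).** *Let $g_t=V^*-V^{\pi_t}-\kappa H(\mathcal E_\mu+\xi)$. If the conclusion of Lemma 2 holds in round $t$, then*

$$g_{t-1}\le\frac\kappa{\eta_t}\big(V^{\pi_t}_\mu-V^{\pi_{t-1}}_\mu\big)+\kappa\eta_tH^3. \tag{5}$$

**Proof of Theorem 1.** Given the past, each call to the weak learner receives independent samples from a natural distribution. So all $NT$ calls satisfy (2), except with probability $\delta/2$. By Hoeffding's inequality, all $T$ value estimates are accurate to within $\varepsilon/20$, except with probability $2Te^{-P\varepsilon^2/(200H^2)}\le\delta/2$. Assume both events. We show that some candidate has $g_t\le\varepsilon/\sqrt2$.

*Reset model.* Average (5) over $t=1,\dots,T$. The value differences sum to at most $H$, so

$$\min_{0\le t<T}g_t\le\frac{\kappa H}{\eta_1T}+\kappa\eta_1H^3=\frac{2\kappa H^2}{\sqrt T}\le\frac\varepsilon{\sqrt2}.$$

*Episodic model.* The value difference in (5) is now $g_{t-1}-g_t$. For $t\ge t_0:=\lceil2\kappa\rceil$ we have $\eta_t=2\kappa/t$, and multiplying (5) by $2(t-1)$ gives

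$$t(t-1)g_t\le(t-1)(t-2)g_{t-1}+4\kappa^2H^3.$$

Sum from $t_0\ge2$ to $T$, using $(t_0-1)(t_0-2)g_{t_0-1}\le4\kappa^2H$. This yields $T(T-1)g_T\le4\kappa^2H^3T$, and so $g_T\le8\kappa^2H^3/T\le\varepsilon/2$.

*Conclusion.* The parameters give $\kappa H\xi\le\varepsilon/8+\varepsilon/16$, and the selection step loses at most $\varepsilon/10$. In either model,

$$V^*-V^{\bar\pi}\le\kappa H\mathcal E_\mu+\Big(\frac1{\sqrt2}+\frac3{16}+\frac1{10}\Big)\varepsilon\le\kappa H\mathcal E_\mu+\varepsilon .$$

An episode has at most two phases, each longer than $j$ with probability at most $\gamma^j\le e^{-j/H}$. A union bound gives the claim about lengths. Finally, for the stated $m$ and $N$, we have $MN+P=\tilde O\big(K^3\kappa^4H^8\log|\mathcal W|/(\alpha\varepsilon)^4\big)$. Multiplying by $T$ gives the sample complexities. ∎

*Remark.* In the reset model one can avoid starts from $d_0$ altogether. Estimate each $V^{\pi_t}_\nu$ to within $\eta_1\varepsilon/(40\kappa)$, and return the $\pi_{t-1}$ with the smallest estimated increment $V^{\pi_t}_\nu-V^{\pi_{t-1}}_\nu$. Its true increment is at most $H/T+\eta_1\varepsilon/(10\kappa)$, so (5) gives the same guarantee. This takes $\tilde O(T^3)$ episodes, which is within the stated sample complexity.

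## 5 Proofs of Supporting Claims

### 5.1 The inner loop (Lemma 2)

Define the cost functional

$$L(f)=\mathbb E_{d^\pi_\mu}\langle1-Q^\pi/H,\ f\rangle .$$

It is linear, and it is monotone because $0\le1-Q^\pi/H\le1$. Since $\sigma$ and $\pi'$ both sum to one at each state, the claim is $L(\pi')\le L(\sigma)+\xi/H$.

**Reweighting helps the comparator.** By (4), the expected loss of any $f$ in round $n$ is $L(w_nf)/K$. Rearranging (2), and then using $w_n\sigma\le\sigma$, gives

$$L(w_nv_n)\le L(w_n\sigma)+K\varepsilon_0/\alpha\le L(\sigma)+K\varepsilon_0/\alpha. \tag{6}$$

**The potential grows slowly.** Let $\psi(z)=\ln(1+e^z)$. Then $w_n=\psi'(F_{n-1})$ and $\psi''\le1/4$, so

$$\psi(F_n)\le\psi(F_{n-1})+\lambda w_nv_n+\lambda^2v_n^2/8 .$$

At each state $h_n-u$ is orthogonal to $u$, so $\|v_n\|_2\le\|h_n\|_2/\alpha\le1/\alpha$. Thus $L(v_n^2)\le1/\alpha^2$. Apply $L$, sum over $n$, and use (6) and $N\lambda^2/\alpha^2=K$:

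$$L(\psi(F_N))\le K\ln2+\lambda N\big(L(\sigma)+K\varepsilon_0/\alpha\big)+K/8. \tag{7}$$

**The potential dominates the output.** Let $x\in\mathbb R^A$ sum to one, and let $p=\Gamma[x]$. If $p_a>\max\{x_a,0\}$ for some $a$, then $p_b<x_b$ for some $b$. Moving a little mass from $a$ to $b$ would bring $p$ closer to $x$ within the simplex, which is impossible. Hence $\Gamma[x]\le\max\{x,0\}$.

Each $v_n$ sums to one at every state, so this applies to $x=F_N/(\lambda N)$ and gives

$$\lambda N\pi'\le\max\{F_N,0\}\le\psi(F_N).$$

Apply $L$, use (7), and divide by $\lambda N=\alpha\sqrt{KN}$. Since $\ln2+1/8<1$,

$$L(\pi')\le L(\sigma)+\frac{K\varepsilon_0+\sqrt{K/N}}\alpha.\qquad∎$$

### 5.2 The outer loop (Lemma 3)

Write $\pi=\pi_{t-1}$, and define two functions from $S$ to $[0,H]$:

$$b=\max_aQ^\pi(\cdot,a)-\langle Q^\pi,\pi\rangle,\qquad b'=\max_aQ^\pi(\cdot,a)-\langle Q^\pi,\pi'_t\rangle .$$

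Then $\langle Q^\pi,\pi_t-\pi\rangle=\eta_t(b-b')$. Use (1), then (3) for $\pi_t$, and then (1) again:

$$V^*-V^\pi\le H\,\mathbb E_{d^*}b\le\kappa H\,\mathbb E_{d^{\pi_t}_\mu}b=\frac\kappa{\eta_t}\big(V^{\pi_t}_\mu-V^\pi_\mu\big)+\kappa H\,\mathbb E_{d^{\pi_t}_\mu}b'.$$

A stopped run of $\pi_t$ draws each action from $\pi'_t$ with probability $\eta_t$, and otherwise from $\pi$. It takes at most $H$ actions on average, so it can be coupled to agree with a stopped run of $\pi$ except with probability at most $\eta_tH$. Therefore

$$\mathbb E_{d^{\pi_t}_\mu}b'\le\mathbb E_{d^\pi_\mu}b'+\eta_tH^2\le\mathcal E_\mu+\xi+\eta_tH^2,$$

where the last step uses Lemma 2 and the definition of $\mathcal E_\mu$. Substituting gives (5). ∎

## 6 Conclusions

With nonnegative costs, a weak learner for reinforcement learning can be boosted by reweighting alone. The learner sees only losses $ce_a$ with $c\in[0,1]$, so (2) is needed only for those. Two questions remain.

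- Can the sample reuse of [7] be combined with Algorithm 2, extending the faster two-action rates to all action sets?
- Can the two loops be merged, so that the output is a single projected combination of base policies?

## References

[1] N. Brukhim, E. Hazan and K. Singh. A boosting approach to reinforcement learning. *NeurIPS*, 2022. arXiv:2108.09767.

[2] E. Hazan and K. Singh. Boosting for online convex optimization. *ICML*, 2021. arXiv:2102.09305.

[3] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[4] A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[5] B. Scherrer and M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*, 2014.

[6] U. Sherman, T. Koren and Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406, 2025.

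[7] U. Ghai and K. Singh. Sample-efficient agnostic boosting. *NeurIPS*, 2024. arXiv:2410.23632.

[8] U. Ghai and K. Singh. Sample-optimal agnostic boosting with unlabeled data. arXiv:2503.04706, 2025.

[9] A. Kalai and V. Kanade. Potential-based agnostic boosting. *NeurIPS*, 2009.

[10] N. Brukhim, X. Chen, E. Hazan and S. Moran. Online agnostic boosting via regret minimization. *NeurIPS*, 2020. arXiv:2003.01150.

[11] V. Raman and A. Tewari. Online agnostic multiclass boosting. *NeurIPS*, 2022. arXiv:2205.15113.

[12] R. Servedio. Smooth boosting and learning with malicious noise. *JMLR* 4:633–648, 2003.

[13] C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. *COLT*, 2000.

[14] J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics* 28(2), 2000.

[15] D. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. *NeurIPS*, 2018. arXiv:1806.10745.

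## Appendix A. The Original Internal Boost

This appendix is not needed for Theorem 1. It proves the guarantee of [1] for the inner routine used there, following the argument of [2] with a test point in place of the smoothness of the Moreau envelope.

**The routine.** Let $G=KH$ and $\widehat Q=GRe_a$. By (4), $\mathbb E[\widehat Q\mid s]=Q^\pi(s,\cdot)$, and $\|\widehat Q\|_2\le G$. (The analysis in [1] uses this norm bound. It holds for our sampler, but can fail for the sum of rewards used there.) For each sample, define

$$\phi(y)=\widehat Q\cdot y-G\operatorname{dist}(y,\Delta_A),\qquad\Phi(x)=\max_y\Big\{\phi(y)-\frac{\|y-x\|^2}{2\beta}\Big\}.$$

Two different values of $\beta$ are printed in [1]. We take $\beta=4/(\alpha G\sqrt N)$, with $N\ge2$.

Start from any $x_0\in\Pi$. In round $n$, let $y$ attain $\Phi(x_{n-1}(s))$, put $f=(y-x_{n-1}(s))/\beta$, and give the learner the loss $-f/(2G)$. This loss has norm at most one, because $f$ is a supergradient of the concave, $2G$-Lipschitz function $\phi$. Form $v_n$ as before, and set $x_n=(1-\rho_n)x_{n-1}+\rho_nv_n$ with $\rho_n=\min\{1,2/n\}$. This is the centered update from the appendix of [1]. The output is $\Gamma[x_N]$.

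**Analysis.** Assume that all calls satisfy (2). Fix $\sigma\in\Pi$ and suppress $s$. Test the maximum defining $\Phi(x_n)$ at $(1-\rho_n)y+\rho_n\sigma$. Concavity of $\phi$, expansion of the square, and $\|\sigma-v_n\|\le2/\alpha$ give

$$\Phi(x_n)\ge(1-\rho_n)\Phi(x_{n-1})+\rho_n\widehat Q\cdot\sigma-\rho_n(1-\rho_n)\,f\cdot(\sigma-v_n)-\frac{2\rho_n^2}{\alpha^2\beta}.$$

By (2), $\mathbb E[f\cdot(\sigma-v_n)]\le2G\varepsilon_0/\alpha$. Hence $z_n=\mathbb E[\widehat Q\cdot\sigma-\Phi(x_n)]-2G\varepsilon_0/\alpha$ satisfies

$$n(n-1)z_n\le(n-1)(n-2)z_{n-1}+\frac8{\alpha^2\beta}\qquad(n\ge2).$$

Summing gives $z_N\le8/(\alpha^2\beta N)$.

Since $\Gamma$ is nonexpansive, $\phi(y)\le\widehat Q\cdot\Gamma[y]\le\widehat Q\cdot\Gamma[x]+G\|y-x\|$ for all $x,y$. It follows that $\Phi(x)\le\widehat Q\cdot\Gamma[x]+\beta G^2/2$. The conclusion of Lemma 2 therefore holds for $\Gamma[x_N]$ with

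$$\xi=\frac{2KH}\alpha\Big(\varepsilon_0+\frac2{\sqrt N}\Big).$$

For the choice $N=\lceil(16K\kappa H^2/(\alpha\varepsilon))^2\rceil$ of [1], this gives $\kappa H\xi\le\varepsilon/2$. Section 4 then applies unchanged and bounds the excess error by $(1/\sqrt2+1/2+1/10)\varepsilon<4\varepsilon/3$. Running the algorithm with $3\varepsilon/4$ in place of $\varepsilon$ yields both guarantees of [1], with the sample complexities stated there. ∎
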